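# A Short Proof of Last-Iterate Convergence for Compressed Online Learning of Conditional Mean Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional mean embedding (CME) represents a stochastic kernel inside a reproducing kernel Hilbert space (RKHS). It can be learned from Markovian data by an operator-valued stochastic gradient descent whose iterates are compressed at each step. We give a short, self-contained proof of the known last-iterate guarantee for this algorithm, with its original constants and including the case where the CME lies outside the hypothesis space. Once a moving average of the noise is subtracted from the error, each step becomes a convex combination. Jensen's inequality then handles the gradient step and the compression together, on every sample path. The Markov property is needed only to bound the second moment of the moving average. The resulting bound also covers larger step-sizes and arbitrary compression budgets, and needs no burn-in period.

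**Keywords:** Online learning, Conditional mean embedding, Markovian sampling, Stochastic approximation

## 1. Introduction

The CME turns conditional expectations into inner products in an RKHS. It solves a vector-valued least squares problem (Grünewälder et al., 2012; Park and Muandet, 2020), and so it can be estimated by stochastic gradient descent (SGD). Anonymous (2024), henceforth the *source paper*, combines SGD with a compression rule inspired by Koppel et al. (2019). Its main result, Theorem 7, bounds the mean square error of the last iterate under Markovian sampling.

The difficulty is that the iterate and the next sample are dependent. Following Srikant and Ying (2019) and Chen et al. (2022), the source paper conditions on the history one mixing time earlier. It must then bound the iterates, their motion over that window, and the conditional bias of the gradient. These bounds feed a drift decomposition into four terms, one of which splits into three more. Hou et al. (2024) build on the same framework to learn Koopman operators. Mitra (2024) simplifies the framework for temporal difference learning, but keeps the look-back window and adds an induction to bound the iterates.

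Our proof avoids this dependence by combining two earlier ideas. The first is to compare SGD, path by path, with a sequence driven only by the gradients at the optimum. We take it from Even (2023, Section 5.2), who builds on Mishchenko et al. (2020). This is the closest work to ours. It treats uncompressed SGD in $\mathbb{R}^d$ through partial sums that end at the time horizon. Its step-size condition and its dependence on the mixing time and the condition number are the ones we obtain. The second idea is to subtract an exponentially averaged noise sequence, as in Bravo and Cominetti (2024) and Chandak (2026).

### 1.1. Our Contributions

- We observe that averaging the noise at the rate set by the regularizer makes the compressed update an exact convex combination. One use of Jensen's inequality replaces the drift analysis. We need no look-back window, no a priori bound on the iterates, and no conditional expectation of any quantity that involves them.

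- We show that this pathwise argument suffices for the full theorem. It loses a condition number in the Hilbert-Schmidt norm, and a one-line norm comparison wins that factor back.

- We prove all three supporting lemmas directly, and use no result of the source paper.

## 2. RKHS Preliminaries

Let $\mathcal{H}_X$ and $\mathcal{H}_Y$ be separable RKHSs on $\mathbb{X}$ and $\mathbb{Y}$, with measurable kernels $\kappa_X,\kappa_Y$ and feature maps $\phi_X,\phi_Y$.

**Assumption 1** *There is $K>0$ with $\kappa_X(x,x)\le K$ and $\kappa_Y(y,y)\le K$ for all $x,y$.*

We write $\mathrm{HS}$ for the Hilbert space of Hilbert-Schmidt operators from $\mathcal{H}_X$ to $\mathcal{H}_Y$. The operator $g\otimes f$ maps $h$ to $\langle f,h\rangle g$. Recall that $\|g\otimes f\|_{\mathrm{HS}}=\|g\|\|f\|$ and $\|UA\|_{\mathrm{HS}}\le\|U\|_{\mathrm{HS}}\|A\|_{\mathrm{op}}$.

Let $(X,Y)$ have law $\rho$ with first marginal $\rho_X$, and let $[\,\cdot\,]$ denote $\rho_X$-equivalence classes. The CME and the covariance operators are
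$$
\mu_\star(x):=\mathbb{E}[\phi_Y(Y)\mid X=x],\qquad C_{XX}:=\mathbb{E}[\phi_X(X)\otimes\phi_X(X)],\qquad C_{YX}:=\mathbb{E}[\phi_Y(Y)\otimes\phi_X(X)].
$$
Both operators have Hilbert-Schmidt norm at most $K$, and $C_{XX}$ is self-adjoint and positive. For $\lambda>0$, the regularized CME is $\mu_\lambda:=U_\lambda\phi_X(\cdot)$, where
$$
U_\lambda:=C_{YX}(C_{XX}+\lambda\,\mathrm{Id})^{-1},\qquad\text{so that}\qquad \|U_\lambda\|_{\mathrm{HS}}\le K/\lambda. \tag{1}
$$

## 3. Compressed Online Learning of the CME

The samples $(x_t,y_t)$, $t\ge0$, form a time-homogeneous Markov chain with kernel $P$, stationary law $\rho$ and arbitrary initial law. With $\|\nu-\nu'\|_{\mathrm{TV}}:=\sup_A|\nu(A)-\nu'(A)|$, the mixing time at precision $\delta>0$ is
$$
\tau_\delta:=\min\Big\{t\ge1:\ \sup_{x,y}\|P^t((x,y),\cdot)-\rho\|_{\mathrm{TV}}\le\delta\Big\}.
$$

**Assumption 2** *The mixing time $\tau:=\tau_{1/4}$ is finite.*

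This follows from the exponential ergodicity assumed in the source paper.

Fix a step-size $\eta>0$ and a compression budget $\varepsilon\ge0$. Put $q:=1-\lambda\eta$ and $C_t:=\phi_X(x_t)\otimes\phi_X(x_t)$. At each time, the algorithm takes a stochastic gradient step on the regularized risk. It projects the result onto the span of its existing dictionary if the projection moves it by at most $\varepsilon$. Otherwise, it keeps the result and enlarges the dictionary. Hence $U_0=0$ and
$$
U_{t+1}=U_t(q\,\mathrm{Id}-\eta C_t)+\eta\,\phi_Y(y_t)\otimes\phi_X(x_t)+E_t,\qquad \|E_t\|_{\mathrm{HS}}\le\varepsilon. \tag{2}
$$
This is recursion (25) of the source paper, and it is all that we use about the algorithm. The estimate of the CME is $\mu_t:=U_t\phi_X(\cdot)$.

## 4. Convergence Analysis

Assumptions 1 and 2 are in force throughout. We split the error into a sampling part and a regularization bias,
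$$
\|[\mu_t]-\mu_\star\|_\gamma^2\le2\|[\mu_t-\mu_\lambda]\|_\gamma^2+2\|[\mu_\lambda]-\mu_\star\|_\gamma^2, \tag{3}
$$
in the norms defined next.

### 4.1. The Power Spaces

Let $\sigma_i\in(0,K]$ be the nonzero eigenvalues of the compact operator $C_{XX}$, with eigenvectors $e_i$ scaled so that $(\sqrt{\sigma_i}\,e_i)_i$ is orthonormal in $\mathcal{H}_X$. We have $\langle f,C_{XX}g\rangle=\int fg\,\mathrm{d}\rho_X$ for $f,g\in\mathcal{H}_X$. Thus $([e_i])_i$ is orthonormal in $L_2(\rho_X)$, and functions in $\ker C_{XX}$ vanish almost everywhere. It follows that the closed span of $([e_i])_i$ contains $[f]$ for every $f\in\mathcal{H}_X$.

For $\beta\ge0$, the power space $[H_V]^\beta$ consists of the functions $v=\sum_i v_i[e_i]$ in $L_2(\rho_X,\mathcal{H}_Y)$ with
$$
\|v\|_\beta^2:=\sum_i\sigma_i^{-\beta}\|v_i\|_{\mathcal{H}_Y}^2<\infty,\qquad\text{where } v_i=\int v\,e_i\,\mathrm{d}\rho_X .
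$$
This is the space of Li et al. (2022) used in the source paper, written in coordinates. For $\beta<1$, its members need not have the form $[U\phi_X(\cdot)]$ with $U\in\mathrm{HS}$.

The following estimates are standard; compare Li et al. (2022, Lemmas 1 and 2). Appendix A.1 contains the proof.

**Lemma 1** *Let $\gamma\in[0,1]$.*

*(a) Every $U\in\mathrm{HS}$ satisfies $\|[U\phi_X(\cdot)]\|_\gamma^2\le K^{1-\gamma}\|U\|_{\mathrm{HS}}^2$.*

*(b) If $\mu_\star\in[H_V]^\beta$ with $\gamma<\beta\le2$, then $\|[\mu_\lambda]-\mu_\star\|_\gamma^2\le\lambda^{\beta-\gamma}\|\mu_\star\|_\beta^2$.*

### 4.2. Bounding $\|U_t-U_\lambda\|_{\mathrm{HS}}^2$

Set
$$
\Xi_\lambda:=\|U_\lambda\|_{\mathrm{HS}}+1,\qquad B_\kappa:=K+\lambda,\qquad G:=B_\kappa\Xi_\lambda,\qquad r:=B_\kappa/\lambda .
$$
The negative stochastic gradient at the optimum is
$$
\xi(x,y):=\phi_Y(y)\otimes\phi_X(x)-U_\lambda\big(\phi_X(x)\otimes\phi_X(x)+\lambda\,\mathrm{Id}\big).
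$$
It satisfies $\|\xi\|_{\mathrm{HS}}\le K+B_\kappa\|U_\lambda\|_{\mathrm{HS}}\le G$, and $\int\xi\,\mathrm{d}\rho=0$ by (1). With $\xi_t:=\xi(x_t,y_t)$, define the moving average $Z_t$ and the remainder $D_t$ by
$$
Z_0:=0,\qquad Z_{t+1}:=qZ_t+\eta\xi_t,\qquad D_t:=U_t-U_\lambda-Z_t .
$$
Subtracting $U_\lambda$ from both sides of (2) gives
$$
U_{t+1}-U_\lambda=(U_t-U_\lambda)(q\,\mathrm{Id}-\eta C_t)+\eta\xi_t+E_t .
$$
Subtracting $Z_{t+1}$ now cancels $\xi_t$ and leaves
$$
D_{t+1}=D_t\,(q\,\mathrm{Id}-\eta C_t)+(-Z_t)\,(\eta C_t)+\frac{E_t}{\lambda\eta}\,(\lambda\eta\,\mathrm{Id}). \tag{4}
$$
The three weights $q\,\mathrm{Id}-\eta C_t$, $\eta C_t$ and $\lambda\eta\,\mathrm{Id}$ sum to the identity, and they are positive semidefinite when $\eta B_\kappa\le1$. Jensen's inequality therefore yields the next lemma; see Appendix A.2.

**Lemma 2** *If $\eta B_\kappa\le1$, then on every sample path and for all $t\ge0$,*
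$$
\|D_{t+1}\|_{\mathrm{HS}}^2\le q\|D_t\|_{\mathrm{HS}}^2+\eta K\|Z_t\|_{\mathrm{HS}}^2+\frac{\varepsilon^2}{\lambda\eta}.
$$

The sequence $Z_t$ does not involve the iterates. It is a weighted sum of one bounded, centered function along the chain. Summing correlations bounds its second moment, as we show in Appendix A.3.

**Lemma 3** *If $\eta B_\kappa\le1$, then $\mathbb{E}\|Z_t\|_{\mathrm{HS}}^2\le4\tau G^2\eta/\lambda$ for all $t\ge0$.*

### 4.3. The Final Result

For $B_{\mathrm{cmp}}>0$, the constants of the source paper are $B:=B_\kappa+B_{\mathrm{cmp}}$, $\check B:=98B^2+32B$, and
$$
\Theta_1:=2\lambda^{-(\gamma+1)}B_\kappa^2\,\Xi_\lambda^2,\qquad
\Theta_2:=2\lambda^{-(\gamma+2)}B_\kappa^2\big(\check B\tau_\eta\Xi_\lambda^2+4B_{\mathrm{cmp}}K/\lambda\big).
$$
Appendix A.4 combines the three lemmas into the following theorem.

**Theorem 4** *(Last-iterate convergence) Let Assumptions 1 and 2 hold. Let $\mu_\star\in[H_V]^\beta$ with $0<\beta\le2$, and take any $\gamma\in[0,1]$ with $\gamma<\beta$.*

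*(a) If $\eta B_\kappa\le1$, then for all $t\ge0$,*
$$
\mathbb{E}\|[\mu_t]-\mu_\star\|_\gamma^2\le2K^{1-\gamma}S_t+2\lambda^{\beta-\gamma}\|\mu_\star\|_\beta^2,
$$
*where*
$$
S_t:=2q^t\|U_\lambda\|_{\mathrm{HS}}^2+8r\tau G^2\,\frac{\eta}{\lambda}+2\Big(\frac{\varepsilon}{\lambda\eta}\Big)^2 .
$$

*(b) If $\varepsilon\le B_{\mathrm{cmp}}\eta^2$ and $\eta\tau_\eta\le\lambda/\check B$, then for all $t\ge0$,*
$$
\mathbb{E}\|[\mu_t]-\mu_\star\|_\gamma^2\le\Theta_1(1-\lambda\eta)^t+\Theta_2\eta+2\lambda^{\beta-\gamma}\|\mu_\star\|_\beta^2 .
$$

Part (b) contains Theorem 7 of the source paper. Its hypotheses follow from the ones made there, its constants are the same, and $(1-\lambda\eta)^t\le(1-\lambda\eta)^{t-\tau_\eta}$.

Part (a) says more. The step-size need not depend on the mixing time, and the fixed $\tau_{1/4}$ replaces $\tau_\eta$, which can grow like $\log(1/\eta)$. Moreover, a budget $\varepsilon=\mathcal{O}(\eta^{3/2})$ already keeps the steady-state sampling error at $\mathcal{O}(\eta)$. This is the scaling that Koppel et al. (2019) use with independent samples.

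We do not recover the intermediate Hilbert-Schmidt estimate (153) of the source paper, because the noise term in $S_t$ carries an extra factor $r$. The theorem does not need that estimate. The source paper passes to the $\gamma$-norm with the constant $\lambda^{-(\gamma+1)}B_\kappa^2$, and the constant in Lemma 1(a) is smaller by at least the factor $r$:
$$
rK^{1-\gamma}\le rB_\kappa^{1-\gamma}\le r\lambda^{-\gamma}B_\kappa=\lambda^{-(\gamma+1)}B_\kappa^2 . \tag{5}
$$
Applying the triangle inequality to (4), in place of Jensen's inequality, would cost $r^2$. That is more than (5) absorbs.

## 5. Conclusions

The last-iterate guarantee for compressed online CME learning follows from a convexity inequality, a sum of correlations and an eigenfunction expansion. Compression enters only through $\|E_t\|_{\mathrm{HS}}\le\varepsilon$, so the proof covers any rule that respects this budget. The sampling process enters only through Lemma 3, so an extension to other dependent data requires only a bound on $\mathbb{E}\|Z_t\|_{\mathrm{HS}}^2$.

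## Appendix A. Proof of Results in Section 4

### A.1. Proof of Lemma 1

(a) Let $u:=U\phi_X(\cdot)$. For each $h\in\mathcal{H}_Y$, the scalar function $\langle h,u(\cdot)\rangle=U^*h$ lies in $\mathcal{H}_X$. Hence $[u]=\sum_iu_i[e_i]$, with
$$
u_i=\int U\phi_X(x)\,e_i(x)\,\mathrm{d}\rho_X(x)=UC_{XX}e_i=\sigma_iUe_i . \tag{6}
$$
Since $(\sqrt{\sigma_i}\,e_i)_i$ is orthonormal and $\sigma_i\le K$,
$$
\|[u]\|_\gamma^2=\sum_i\sigma_i^{1-\gamma}\|U\sqrt{\sigma_i}\,e_i\|_{\mathcal{H}_Y}^2\le K^{1-\gamma}\|U\|_{\mathrm{HS}}^2 .
$$

(b) By the tower property and (1), the coefficients of $\mu_\star$ are
$$
m_i=\mathbb{E}[\phi_Y(Y)e_i(X)]=C_{YX}e_i=(\sigma_i+\lambda)U_\lambda e_i .
$$
By (6), those of $[\mu_\lambda]$ are $\sigma_im_i/(\sigma_i+\lambda)$. With $a:=(\beta-\gamma)/2\in(0,1]$, we get
$$
\|[\mu_\lambda]-\mu_\star\|_\gamma^2=\sum_i\Big(\frac{\lambda\sigma_i^a}{\sigma_i+\lambda}\Big)^2\sigma_i^{-\beta}\|m_i\|_{\mathcal{H}_Y}^2\le\lambda^{2a}\|\mu_\star\|_\beta^2,
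$$
because $\sigma_i^a\lambda^{1-a}\le\sigma_i+\lambda$. ∎

### A.2. Proof of Lemma 2

The operator $C_t$ is positive, with rank at most one and norm at most $K$. So $\mathcal{H}_X$ has an orthonormal basis of eigenvectors of $C_t$. Apply (4) to one such vector $f$, with eigenvalue $c\in[0,K]$:
$$
D_{t+1}f=(q-\eta c)\,D_tf+\eta c\,(-Z_tf)+\lambda\eta\,\frac{E_tf}{\lambda\eta}.
$$
The three scalar weights are nonnegative and sum to one. Convexity of the squared norm in $\mathcal{H}_Y$, followed by $q-\eta c\le q$ and $c\le K$, gives
$$
\|D_{t+1}f\|^2\le q\|D_tf\|^2+\eta K\|Z_tf\|^2+\frac{\|E_tf\|^2}{\lambda\eta}.
$$
Summing over the basis proves the claim. ∎

Related pathwise energy inequalities are classical for the least-mean-squares filter (Hassibi et al., 1996).

### A.3. Proof of Lemma 3

We use the usual submultiplicativity argument (Levin and Peres, 2017, Chapter 4). Let $g:\mathbb{X}\times\mathbb{Y}\to\mathrm{HS}$ be bounded and measurable with $\int g\,\mathrm{d}\rho=0$, and write $\|g\|_\infty:=\sup\|g\|_{\mathrm{HS}}$. Then $Pg$ also has mean zero, and $\|Pg\|_\infty\le\|g\|_\infty$. By the definition of $\tau$,
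$$
\|P^\tau g(x,y)\|_{\mathrm{HS}}=\Big\|\int g\,\mathrm{d}\big(P^\tau((x,y),\cdot)-\rho\big)\Big\|_{\mathrm{HS}}\le2\cdot\tfrac14\,\|g\|_\infty .
$$
Iterating from $g=\xi$ gives $\|P^k\xi\|_\infty\le2^{-\lfloor k/\tau\rfloor}G$. The Markov property then yields, for all $s,k\ge0$,
$$
\mathbb{E}\langle\xi_s,\xi_{s+k}\rangle_{\mathrm{HS}}=\mathbb{E}\langle\xi_s,P^k\xi(x_s,y_s)\rangle_{\mathrm{HS}}\le2^{-\lfloor k/\tau\rfloor}G^2 .
$$
Now $Z_t=\eta\sum_{s<t}w_s\xi_s$, where $w_s:=q^{t-1-s}\in[0,1]$ and $\sum_{s<t}w_s\le1/(\lambda\eta)$. Expanding the square and grouping the pairs by their smaller index,
$$
\mathbb{E}\|Z_t\|_{\mathrm{HS}}^2\le2\eta^2\sum_{s<t}w_s\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}G^2\le2\eta^2\cdot\frac1{\lambda\eta}\cdot2\tau G^2=\frac{4\tau G^2\eta}{\lambda}.\qquad∎
$$

### A.4. Proof of Theorem 4

(a) Put $z:=4\tau G^2\eta/\lambda$. Take expectations in Lemma 2, insert Lemma 3, and iterate from $D_0=-U_\lambda$. Since $\sum_{j\ge0}q^j=1/(\lambda\eta)$,
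$$
\mathbb{E}\|D_t\|_{\mathrm{HS}}^2\le q^t\|U_\lambda\|_{\mathrm{HS}}^2+\frac K\lambda z+\Big(\frac{\varepsilon}{\lambda\eta}\Big)^2 .
$$
As $1+K/\lambda=r$, it follows that
$$
\mathbb{E}\|U_t-U_\lambda\|_{\mathrm{HS}}^2\le2\,\mathbb{E}\|D_t\|_{\mathrm{HS}}^2+2z\le S_t .
$$
Lemma 1 and (3) finish the proof of (a).

(b) It remains to compare constants. Since $\tau_\eta\ge1$, we have $\eta/\lambda\le1/\check B$. Together with $\lambda\le B_\kappa\le B$, this gives
$$
\eta B_\kappa\le\frac{\lambda B}{98B^2}\le1,\qquad \eta\le\frac{\lambda}{32B}\le\frac14 .
$$
So part (a) applies, and $\tau\le\tau_\eta$. Also $\Xi_\lambda\le r$ by (1). The three terms of $S_t$ are therefore controlled by
$$
2\|U_\lambda\|_{\mathrm{HS}}^2\le(1+\|U_\lambda\|_{\mathrm{HS}})^3\le r\Xi_\lambda^2,\qquad
\tau G^2\le\tau_\eta B^2\Xi_\lambda^2,\qquad
2\Big(\frac{\varepsilon}{\lambda\eta}\Big)^2\le2B^2\frac{\eta^2}{\lambda^2}\le B\frac\eta\lambda .
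$$
Because $r,\tau_\eta,\Xi_\lambda\ge1$ and $8B^2+B\le\check B$, we obtain
$$
S_t\le r\Xi_\lambda^2\big(q^t+\check B\tau_\eta\eta/\lambda\big).
$$
Finally, (5) gives
$$
2K^{1-\gamma}S_t\le\Theta_1\big(q^t+\check B\tau_\eta\eta/\lambda\big)\le\Theta_1q^t+\Theta_2\eta .
$$
Substituting this into part (a) proves (b). ∎
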